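# ROBUST ADAPTIVE ESTIMATION WITHOUT A BOUND ON THE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract** Oracle inequalities for robust estimators with a soft thresholding type penalty require, in a general bounded fixed design, either a sup-norm bound on the parameter space or at most about $\sqrt{n/\log n}$ relevant coefficients. We replace the sup-norm bound by a data-dependent set. For every uniformly bounded orthonormal basis, the resulting estimator attains the minimax rate $N\log(en/N)/n$ for all functions with $N\le cn/(\log n\log\log n)$ non-zero coefficients, whatever their signs and sizes. It needs no tuning and no moments of the errors. This range is optimal: beyond a multiple of it, the minimax error for the Walsh basis is infinite. We also treat approximately sparse functions, wavelets and non-orthogonal designs.

## 1. Introduction

Consider observations

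$$Y_i=\theta_0(z_i)+W_i,\quad i=1,\dots,n,$$

with fixed covariables $z_i$, independent errors $W_i$, and $n\ge3$. Let $\gamma$ be a convex, 1-Lipschitz loss function. The errors are linked to the loss by the condition that, for some $0<\epsilon\le1$,

$$L_i(t):=\mathbf E[\gamma(W_i-t)-\gamma(W_i)]\ge\epsilon\min(t^2,1),\quad t\in\mathbf R,\ i=1,\dots,n.\tag{1.1}$$

For least absolute deviations (LAD), it suffices that the errors have median zero and densities bounded from below near zero.

We identify a function $f$ with the vector of its values $f_i=f(z_i)$, and write $Q_nf=\frac1n\sum_if_i$ and $\|f\|^2=Q_nf^2$. Let $\psi_1,\dots,\psi_p$, $p\le n$, be orthonormal in $L_2(Q_n)$, with linear span $\mathcal F$. A function in $\mathcal F$ is *$N$-sparse* if it has at most $N$ non-zero coefficients. The distance from $f$ to the $N$-sparse functions is denoted by $\sigma_N(f)$.

For $\theta=\sum_j\alpha_j\psi_j$, with ordered absolute coefficients $|\alpha|_{(1)}\ge\dots\ge|\alpha|_{(p)}$, the penalty is the norm $I(\theta)=\sum_j\lambda_j|\alpha|_{(j)}$. We require that

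$$\lambda_j\ \text{is non-increasing},\qquad j\lambda_j^2\ \text{is non-decreasing},\qquad\lambda_j\ge80\sqrt{\log(ep/j)/n}.\tag{1.2}$$

Equal weights give the soft thresholding type penalty. The *minimal weights*, with equality in the last condition, are also allowed. They give a sorted penalty as in BOGDAN et al. (2015) and BELLEC, LECUÉ and TSYBAKOV (2018).

Our estimator is any solution

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\left[\frac1n\sum_{i=1}^n\gamma(Y_i-\theta_i)+I(\theta)+\operatorname{dist}^2(\theta,\mathcal C_n)\right].\tag{1.3}$$

Here $\Theta\subset\mathcal F$ is closed, and $\Theta=\mathcal F$ unless stated otherwise. The distance is in $L_2(Q_n)$. The set $\mathcal C_n$ is defined in Section 2 and depends only on the data, the loss and the basis.

Without its last term, and with equal weights, (1.3) is the estimator of LOUBES and VAN DE GEER (2002). Their Theorem 3.1 bounds the squared error by an approximation error plus $N\log n/n$. It works under the condition $\sup_{\theta\in\Theta}\|\theta\|_\infty\le K$, which they call awkward, and its constant grows at least like $K^2$.

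Later work on fixed designs avoids this constraint by restricting the sparsity. VAN DE GEER and MÜLLER (2012, Theorem 6.1) require $N^2\log p\lesssim n$; see also BÜHLMANN and VAN DE GEER (2011). D'ORSI et al. (2021, Theorem 2.2) assume instead that functions in the relevant cone do not concentrate on about $N\log p$ design points. The Walsh basis has $N$-sparse functions supported on $n/N$ points, so there this again means $N^2\log n\lesssim n$. The restricted nonlinearity condition of BELLONI and CHERNOZHUKOV (2011) meets the same obstacle.

Nearly linear sparsity has been reached when there is additional randomness. Examples are sub-Gaussian designs (ALQUIER, COTTET and LECUÉ (2019)), and random signs of the coefficients in exact recovery (NGUYEN and TRAN (2013)). CHEN and DE (2020) treat arbitrary Fourier-sparse functions under random outliers, with sample size polynomial in $N$.

We prove an oracle inequality in which no sup-norm bound occurs (Theorem 3.1). For every uniformly bounded basis, it extends the admissible sparsity from order $\sqrt{n/\log n}$ to order $n/(\log n\log\log n)$, and it has the optimal factor $\log(en/N)$. Both the modification and the range are necessary. The unmodified estimator breaks down by sparsity $\sqrt n$ (Lemma 5.1), and all estimators break down at order $n/(\log n\log\log n)$ (Theorem 5.2).

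The price is computational. The set $\mathcal C_n$ need not be convex, and we know no polynomial-time algorithm for (1.3) in general. For the Haar system, however, the extra term vanishes at the solution. We have not optimized the numerical constants.

Section 2 introduces $\mathcal C_n$. Section 3 contains the main theorem and the two empirical process inequalities behind it. Illustrations follow in Section 4, and lower bounds in Section 5.

## 2. A data-dependent substitute for the sup-norm bound

For $D=1,\dots,p$, define

$$\Lambda_D=\max_i\max_{|J|=D}\sum_{j\in J}\psi_j^2(z_i),\qquad\delta_D=130\left(\frac{\Lambda_D\log(ep/D)\log n}{n}\right)^{1/4}.$$

Let $\partial\gamma$ be the subdifferential of $\gamma$. The set $\mathcal C_n$ consists of all $\theta\in\mathbf R^n$ for which there are $u_i\in\partial\gamma(Y_i-\theta_i)$ such that

$$|Q_n(uf|f|)|\le2\delta_D\|f\|^2\quad\text{for all }D\text{ and all }D\text{-sparse }f.\tag{2.1}$$

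This set is closed. It is non-empty, because (1.1) forces $\gamma$ to attain its minimum, so that $u=0$ is possible.

For LAD, the $u_i$ are the signs of the residuals. Confidence sets based on residual signs appear in DÜMBGEN (2007), and regularization over a confidence set in DAVIES, KOVAC and MEISE (2009). What matters here is the test function $f|f|$. It weights each design point by its contribution to $\|f\|^2$, and so detects large errors on few points.

Write $T(x)=\min(|x|,1)$.

**Theorem 2.1.** *Assume (1.1). With probability at least $1-3n^{-4}$, we have $\theta_0\in\mathcal C_n$, and*

$$\sqrt\epsilon\,\|v\|\le2\sqrt\epsilon\,\|T(v)\|+6\sigma_D(v)\tag{2.2}$$

*for all $v=t(\theta-\theta_0)$ with $\theta\in\mathcal C_n$ and $0<t\le1$, and all $D$ with $\delta_D\le\epsilon/24$.*

**Proof.** Since $L_i$ is minimal at zero, dominated convergence gives $\mathbf E\gamma'_-(W_i)\le0\le\mathbf E\gamma'_+(W_i)$. Hence a fixed convex combination $\xi_i\in\partial\gamma(W_i)$ of these one-sided derivatives has mean zero. The variables

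$$a_i=\gamma(W_i-1)-\gamma(W_i)+\xi_i,\qquad b_i=\gamma(W_i+1)-\gamma(W_i)-\xi_i$$

lie in $[0,2]$ and have mean at least $\epsilon$. We work on the event where the conclusion of Lemma 3.4 below holds for each of $\xi$, $a-\mathbf Ea$ and $b-\mathbf Eb$. As $f|f|=f_+^2-(-f)_+^2$, the vector $u=\xi$ satisfies (2.1). Thus $\theta_0\in\mathcal C_n$.

Since $tT(x)\le T(tx)$, it suffices to prove (2.2) for $t=1$. Let $\theta\in\mathcal C_n$, with associated vector $u$. Take any $D$-sparse $f$ and put $h=v-f$. We claim that

$$(\xi_i-u_i)f_i|f_i|\ge a_i(f_i-1)_+^2+b_i(-f_i-1)_+^2-2h_i^2.\tag{2.3}$$

By symmetry, suppose $f_i\ge0$. Recall that $u_i\in\partial\gamma(W_i-v_i)$.

- If $v_i\ge1$, convexity gives $\xi_i-u_i\ge a_i$.
- If $0<v_i<1$, then $\xi_i-u_i\ge0$ and $(f_i-1)_+\le|h_i|$.
- If $v_i\le0$, then $f_i\le|h_i|$, and the Lipschitz condition gives $\xi_i-u_i\ge a_i-2$.

In each case (2.3) follows. Averaging over $i$, we obtain

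$$4\delta_D\|f\|^2\ge\epsilon\|(|f|-1)_+\|^2-2\delta_D\|f\|^2-2\|h\|^2.$$

Because $6\delta_D\le\epsilon/4$, this yields $\|(|f|-1)_+\|\le\frac12\|f\|+\sqrt{2/\epsilon}\,\|h\|$. Now $|f|=T(f)+(|f|-1)_+$ and $\|T(f)\|\le\|T(v)\|+\|h\|$. Therefore

$$\|v\|\le\|f\|+\|h\|\le2\|T(v)\|+(3+2\sqrt{2/\epsilon})\|h\|.$$

Minimizing over $f$ gives (2.2). $\square$

## 3. Robust adaptive estimation

Denote the excess risk by $\mathcal E(\theta)=\frac1n\sum_iL_i(\theta(z_i)-\theta_0(z_i))$. Fix any $\theta_*=\sum_j\alpha_{j,*}\psi_j\in\Theta$ and any $\mathcal J\subset\{1,\dots,p\}$, and put

$$N=|\mathcal J|,\qquad s_N^2=\sum_{j\le N}\lambda_j^2,\qquad M=I\Big(\sum_{j\notin\mathcal J}\alpha_{j,*}\psi_j\Big).$$

**Theorem 3.1.** *Assume (1.1) and (1.2), and let $r>0$ satisfy*

$$r^2\ge\mathcal E(\theta_*)+\|\theta_*-\theta_0\|^2+M+s_N^2/\epsilon.$$

*Suppose that for some $D\le p$,*

$$\delta_D\le\epsilon/24,\qquad\text{and either }D=p\ \text{ or }\ r\le\lambda_D\sqrt D/80.\tag{3.1}$$

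*Then, with probability at least $1-\exp[-n\epsilon r^2/2048]-3n^{-4}$,*

$$\|\hat\theta_n-\theta_0\|\le451\,r/\sqrt\epsilon\qquad\text{and}\qquad I(\hat\theta_n-\theta_*)\le450\,r^2.$$

**Proof.** We begin with two properties of the penalty. Let $\Delta=\sum_j\beta_j\psi_j$. The first property is

$$I(\theta_*)-I(\theta_*+\Delta)\le2M+2s_N\|\Delta\|-I(\Delta);\tag{3.2}$$

compare BELLEC, LECUÉ and TSYBAKOV (2018). By the triangle inequality, it suffices to treat $M=0$. Any assignment of the weights to the indices gives a lower bound for $I(\theta_*+\Delta)$. Assign $\lambda_1,\dots,\lambda_N$ to $\mathcal J$ in decreasing order of $|\alpha_{j,*}|$, and the other weights in decreasing order of $|\beta_j|$. Two applications of Cauchy–Schwarz give

$$I(\theta_*+\Delta)\ge I(\theta_*)-s_N\|\Delta\|+\sum_{j>N}\lambda_j|\beta|_{(j)}\ge I(\theta_*)-2s_N\|\Delta\|+I(\Delta).$$

The second property is

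$$\sigma_D(\Delta)\le I(\Delta)/(80r).\tag{3.3}$$

This is trivial if $D=p$. Otherwise it follows from (3.1), since $j\lambda_j|\beta|_{(j)}\le I(\Delta)$ implies

$$\sum_{j>D}|\beta|_{(j)}^2\le I(\Delta)\sum_{j>D}\frac{\lambda_j|\beta|_{(j)}}{j\lambda_j^2}\le\frac{I^2(\Delta)}{D\lambda_D^2}.$$

Now put $H(\Delta)=I(\Delta)+\sqrt\epsilon\,r\|\Delta\|$ and $R=450r^2$. We work on the intersection of the events of Theorem 2.1 and of Lemma 3.3 below, with $\kappa=\sqrt\epsilon\,r$. Both conclusions follow once we show that $H(\hat\theta_n-\theta_*)<R$.

Suppose the contrary. Following LOUBES and VAN DE GEER (2002), we pass to a convex combination. Choose $0<t\le1$ such that $\Delta=t(\hat\theta_n-\theta_*)$ has $H(\Delta)=R$. Write $\theta_t=\theta_*+\Delta$ and $d=\operatorname{dist}(\hat\theta_n,\mathcal C_n)$. Let $G$ be the sum of the first two terms in (1.3). Since $G$ is convex and $\theta_0\in\mathcal C_n$,

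$$G(\theta_t)-G(\theta_*)\le t\big(G(\hat\theta_n)-G(\theta_*)\big)\le t\big(\|\theta_*-\theta_0\|^2-d^2\big).$$

Lemma 3.3 and (3.2) turn this into

$$\mathcal E(\theta_t)+td^2+I(\Delta)\le\mathcal E(\theta_*)+\|\theta_*-\theta_0\|^2+2M+2s_N\|\Delta\|+R/4.$$

Adding $\sqrt\epsilon\,r\|\Delta\|$ to both sides, we find

$$\mathcal E(\theta_t)+td^2+R\le2r^2+3r\sqrt\epsilon\,\|\Delta\|+R/4.\tag{3.4}$$

Let $\theta'\in\mathcal C_n$ be at distance $d$ from $\hat\theta_n$, and put $v=t(\theta'-\theta_0)$. Then

$$v-\Delta=t(\theta'-\hat\theta_n)+t(\theta_*-\theta_0),\qquad v-(\theta_t-\theta_0)=t(\theta'-\hat\theta_n)-(1-t)(\theta_*-\theta_0).$$

Both differences have norm at most $td+r$. Moreover, $\epsilon\|T(\theta_t-\theta_0)\|^2\le\mathcal E(\theta_t)$ by (1.1). Since $T$ and $\sigma_D$ are 1-Lipschitz, (2.2) and (3.3) give

$$\sqrt\epsilon\,\|\Delta\|\le2\sqrt{\mathcal E(\theta_t)}+9(td+r)+\frac{6R}{80r}.\tag{3.5}$$

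Insert this in (3.4), and use $6r\sqrt{\mathcal E(\theta_t)}\le\mathcal E(\theta_t)+9r^2$ and $27rtd\le td^2+183r^2$. The result is

$$R\le221r^2+\tfrac{19}{40}R.\tag{3.6}$$

Hence $R\le442r^2$, a contradiction. $\square$

**Remark 3.1.** The bounded case remains covered, for every orthonormal system. If $\|\theta-\theta_0\|_\infty\le K$ on $\Theta$, with $K\ge1$, then (1.1) and convexity give $\mathcal E(\theta_t)\ge(\epsilon/K)\|\theta_t-\theta_0\|^2$. So (3.5), and hence the theorem, holds with $\epsilon/K$ in place of $\epsilon$ and without (3.1).

To express the result in terms of the ideal bias–variance trade-off

$$\Phi(\theta_0)=\min_{1\le N\le p}\left\{\sigma_N^2(\theta_0)+\frac{N\log(ep/N)}n\right\},$$

we use the upper counterpart of (1.1):

$$L_i(t)\le t^2/\epsilon,\quad t\in\mathbf R,\ i=1,\dots,n.\tag{3.7}$$

**Corollary 3.2.** *Let $p=n$ and $\max_j\|\psi_j\|_\infty\le B$. Assume (1.1) and use the minimal weights. There are constants $c,C>0$, depending only on $\epsilon$ and $B$, with the following properties.*

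*(i) If (3.7) holds and $\Phi(\theta_0)\le c/\log n$, then*

$$\mathbf P\big(\|\hat\theta_n-\theta_0\|^2>C\,\Phi(\theta_0)\big)\le4n^{-4}.$$

*(ii) If $\theta_0$ is $N$-sparse with $1\le N\le cn/(\log n\log\log n)$, then for a universal constant $C_0$,*

$$\mathbf P\left(\|\hat\theta_n-\theta_0\|^2>C_0\frac{N\log(en/N)}{\epsilon^2n}\right)\le4n^{-4}.$$

**Proof.** By taking $c$ small, we may assume that $n$ is large. Let $D=\lfloor c_1n/(\log n\log\log n)\rfloor$. Then $\Lambda_D\le B^2D$ and $\log\log n\le\log(en/D)\le2\log\log n$. For $c_1=c_1(\epsilon,B)$ small, we thus have $\delta_D\le\epsilon/24$, and (3.1) holds whenever $r^2\le c_1/(2\log n)$.

From $N!\ge(N/e)^N$ we get $s_N^2\le12800\,N\log(en/N)/n$. For (i), let $\theta_*$ be the sparse approximation attaining $\Phi(\theta_0)$, let $\mathcal J$ index its $N$ retained coefficients, and take $r^2=12800\,\Phi(\theta_0)/\epsilon$. For (ii), take $\theta_*=\theta_0$ and $r^2=12800\,N\log(en/N)/(\epsilon n)$. In both cases $M=0$ and $n\epsilon r^2/2048\ge6\log n$, and $r^2\le c_1/(2\log n)$ for $c$ small. $\square$

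The rate in (ii) is optimal, including its dependence on $\epsilon$. Gaussian errors with standard deviation of order $1/\epsilon$ satisfy (1.1) for LAD, and the matching Gaussian lower bound is in BELLEC, LECUÉ and TSYBAKOV (2018, Section 7).

It remains to prove the two empirical process inequalities. The first uses standard tools. Put

$$U_i(\Delta)=\gamma(Y_i-\theta_*(z_i)-\Delta_i)-\gamma(Y_i-\theta_*(z_i)).$$

**Lemma 3.3.** *For $R,\kappa>0$, with probability at least $1-\exp[-n\kappa^2/2048]$,*

$$Z:=\sup_{\Delta\in\mathcal F:\ I(\Delta)+\kappa\|\Delta\|\le R}\Big|\frac1n\sum_{i=1}^n\big(U_i(\Delta)-\mathbf EU_i(\Delta)\big)\Big|\le\frac R4.$$

**Proof.** Let $V_j=Q_n(\omega\psi_j)$, where the $\omega_i$ are independent random signs. Each $\sqrt nV_j$ is sub-Gaussian with variance factor one. Hence $S=\frac1p\sum_j\exp[nV_j^2/4]$ satisfies $S\ge1$ and $\mathbf ES\le\sqrt2$. Also,

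$$n|V|_{(j)}^2\le4\log(pS/j)\le4S\log(ep/j).$$

By (1.2) and rearrangement,

$$|Q_n(\omega\Delta)|\le\sqrt S\,I(\Delta)/40,\quad\Delta\in\mathcal F.\tag{3.8}$$

Symmetrization and contraction (LEDOUX and TALAGRAND (1991, Theorem 4.12)) each cost a factor two. So $\mathbf EZ\le4\cdot2^{1/4}R/40\le R/8$.

We now use the concentration inequality of MASSART (2000); see also BÜHLMANN and VAN DE GEER (2011, Theorem 14.2). It states that

$$\mathbf P(Z\ge\mathbf EZ+x)\le\exp[-n^2x^2/(8b^2)]\quad\text{if}\quad\sup_\Delta\sum_i\|U_i(\Delta)-\mathbf EU_i(\Delta)\|_\infty^2\le b^2.$$

Take $b^2=4nR^2/\kappa^2$ and $x=R/8$. $\square$

The second inequality is a variant of the restricted isometry bound of BURSTEIN, IOSEVICH and KRAUSE (2026). Charging the corrections at all amplitude levels to a single potential is their idea. The decomposition into levels is as in HAVIV and REGEV (2016). We need shifted positive parts, and systems that are not uniformly bounded, so we give a full proof with a different potential.

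**Lemma 3.4.** *Let $\zeta_1,\dots,\zeta_n$ be independent and centered, each with values in an interval of length two. With probability at least $1-n^{-4}$,*

$$|Q_n(\zeta(f-x)_+^2)|\le\delta_D\|f\|^2$$

*for all $D$, all $D$-sparse $f$ and all $x\ge0$.*

**Proof.** Fix $D$, and write $\Lambda=\Lambda_D$, $\ell=\log(ep/D)$ and $\tau=\delta_D/130$. Since $|\zeta_i|\le2$, we may assume $\tau\le1/4$. By homogeneity, take $\|f\|=1$. Then $\|f\|_\infty\le\sqrt\Lambda$, so we may also assume $x\le\sqrt\Lambda$. Put $F=f-x$, and note that $F\le\sqrt\Lambda$ and $\|F_+\|\le1$.

*Step 1: a potential.* Let $q=2\ell\ge2$ and $q'=q/(q-1)$. For $\beta=(\beta_0,\dots,\beta_p)$, with Euclidean norm $|\beta|_2$, define

$$g_\beta=\beta_0\sqrt\Lambda+\sum_{j\ge1}\beta_j\psi_j,\qquad[\beta]=D^{\frac1q-\frac12}\Big(\sum_{j\ge1}|\beta_j|^{q'}\Big)^{1/q'},\qquad\Psi(\beta)=|\beta|_2^2+q[\beta]^2.$$

Write $F=g_\alpha$, where $\alpha_0=-x/\sqrt\Lambda$ and the other $\alpha_j$ are the coefficients of $f$. Hölder's inequality gives $[\alpha]\le1$, so $\Psi(\alpha)\le2+q\le4\ell$.

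For each $i$, the $D$ entries of $(\psi_j(z_i))_j$ of largest modulus have Euclidean norm at most $\sqrt\Lambda$. The other entries have $\ell_q$-norm at most $p^{1/q}\sqrt{\Lambda/D}\le\sqrt{e\Lambda}\,D^{1/q-1/2}$. Hence

$$\|g_\beta\|_\infty^2\le(2+e)\Lambda(|\beta|_2^2+[\beta]^2)\le5\Lambda(|\beta|_2^2+[\beta]^2).$$

For $1<q'\le2$, the $\ell_{q'}$-norm satisfies

$$|y|_{q'}^2+|w|_{q'}^2-2\Big|\frac{y+w}2\Big|_{q'}^2\ge\frac{q'-1}2|y-w|_{q'}^2$$

(BALL, CARLEN and LIEB (1994)). Suppose that $\beta$ minimizes $\Psi$ over a convex set containing $\beta'$. Then $\Psi((\beta+\beta')/2)\ge\Psi(\beta)$. As $q(q'-1)\ge1$, the last two displays give

$$\Psi(\beta')-\Psi(\beta)\ge\frac{\|g_{\beta'}-g_\beta\|_\infty^2}{10\Lambda}.\tag{3.9}$$

*Step 2: encoding $F$.* Let $y_k=2^{-k}\sqrt\Lambda$. We maintain a closed convex set containing $\alpha$, initially $\mathbf R^{p+1}$, and let $\beta$ be the unique minimizer of $\Psi$ on the current set.

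At level $k=1,2,\dots$, proceed as follows. As long as some $i$ has $|F_i-g_\beta(z_i)|>\tau y_k$, choose such an $i$ and let $s$ be the sign of $F_i-g_\beta(z_i)$. Record the letter $(i,s)$, and intersect the current set with

$$\{\beta':\ s(g_{\beta'}(z_i)-g_\beta(z_i))\ge\tau y_k\}.$$

This half-space contains $\alpha$. When no such $i$ is left, record a stop letter and call the current function $g_k$. Then $\|g_k-F\|_\infty\le\tau y_k$.

By (3.9), each intersection at level $k$ raises the minimum of $\Psi$ by at least $\tau^2y_k^2/(10\Lambda)$. The minimum never exceeds $4\ell$. So the numbers $m_k$ of intersections satisfy $\sum_km_ky_k^2\le40\Lambda\ell/\tau^2$. The word recorded up to the $k$-th stop letter has length $l_k=\sum_{j\le k}(m_j+1)$, and

$$\sum_kl_ky_k^2=\frac43\sum_j(m_j+1)y_j^2\le54\Lambda\ell/\tau^2.\tag{3.10}$$

Given $D$, this word determines $g_1,\dots,g_k$, without reference to $F$.

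*Step 3: level sets.* Define

$$A_k=\{i:\ g_k(z_i)>y_k,\ \ g_j(z_i)\le y_j\text{ for all }j<k\},\qquad G_k=g_k^2\,1_{A_k}.$$

On $A_k$ we have $\frac34y_k<F\le\frac52y_k$; for $k=1$, the upper bound follows from $F\le2y_1$. Since $g_k-y_k\to F$, the sets $A_k$ partition $\{F>0\}$. On $A_k$ we also have $|g_k-F|\le\frac43\tau F$ and $0<g_k\le\min(3y_k,\frac43F)$. Consequently,

$$\Big|F_+^2-\sum_kG_k\Big|\le4\tau F_+^2,\qquad\|G_k\|\le4y_k\|F1_{A_k}\|.\tag{3.11}$$

*Step 4: a union bound.* The function $G_k$ is determined by $D$ and a word of length $l_k$ in $2n+1\le n^2$ letters. For a fixed function $G$, Hoeffding's inequality gives

$$\mathbf P\big(|Q_n(\zeta G)|>4\|G\|\sqrt{l\log n/n}\big)\le2n^{-8l}.$$

The sum over all $D$ and all words is at most $2n\sum_{l\ge1}n^{-6l}\le n^{-4}$. Outside this exceptional event, (3.11), Cauchy–Schwarz and (3.10) give, for all $F$ simultaneously,

$$|Q_n(\zeta F_+^2)|\le8\tau+16\sqrt{\frac{\log n}n}\sum_k\sqrt{l_k}\,y_k\|F1_{A_k}\|\le8\tau+\frac{16}\tau\sqrt{\frac{54\Lambda\ell\log n}n}.$$

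The right-hand side equals $(8+16\sqrt{54})\tau\le130\tau$. $\square$

## 4. Three illustrations

### 4.1. Roughness parameter $\rho$

LOUBES and VAN DE GEER (2002) consider the classes $\Theta_\rho=\{\sum_j\alpha_j\psi_j:\sum_j|\alpha_j|^\rho\le1\}$. Their argument for robust loss covers $\rho\le1$. For $\rho>1$, these classes are not bounded in sup-norm uniformly in $n$. We obtain the Gaussian minimax rate of DONOHO and JOHNSTONE (1994) on the whole scale.

**Lemma 4.1.** *In the setting of Corollary 3.2, assume (3.7) and let $0<\rho<2$. There is a constant $C=C(\epsilon,B)$ such that for $n\ge n_0(\epsilon,B,\rho)$,*

$$\sup_{\theta_0\in\Theta_\rho}\mathbf P\left(\|\hat\theta_n-\theta_0\|^2>C\Big(\frac{\log n}n\Big)^{1-\rho/2}\right)\le4n^{-4}.$$

**Proof.** We have $\sigma_N^2(\theta_0)\le|\alpha|_{(N)}^{2-\rho}\le N^{1-2/\rho}$. Taking $N=\lceil(n/\log n)^{\rho/2}\rceil$ gives $\Phi(\theta_0)\le5(\log n/n)^{1-\rho/2}=o(1/\log n)$. Apply Corollary 3.2(i). $\square$

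### 4.2. Wavelets

Suppose that $\sum_j\psi_j^2\le B^2p$, as is usual for a wavelet basis truncated at a given resolution. If

$$p\le\Big(\frac\epsilon{3120}\Big)^4\frac n{B^2\log n},\tag{4.1}$$

then (3.1) holds with $D=p$. Theorem 3.1 then applies to every $\theta_0$ and $\theta_*$, with no upper restriction on $r$. For the Haar system, where $B=1$, it is a theorem about the unconstrained convex estimator itself.

**Lemma 4.2.** *Let $n$ and $p$ be powers of two, and let $\psi_1,\dots,\psi_p$ be the first $p$ Haar functions on $n$ equidistant points. Take $\Theta=\mathcal F$ and $\lambda_1=80\sqrt{\log(ep)/n}$. Then omitting the last term of (1.3) does not change the set of minimizers.*

**Proof.** It suffices to show that every minimizer $\bar\theta$ of the convex criterion lies in $\mathcal C_n$. The first-order condition provides $u_i\in\partial\gamma(Y_i-\bar\theta_i)$ with $|Q_n(ug)|\le I(g)$ for all $g\in\mathcal F$.

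The space $\mathcal F$ consists of the functions that are constant on $p$ blocks, so $f\in\mathcal F$ implies $f|f|\in\mathcal F$. Since $\sum_j|\psi_j|\le\frac52\sqrt p$ and $\Lambda_D\ge p/2$,

$$|Q_n(uf|f|)|\le\lambda_1\sum_jQ_n(f^2|\psi_j|)\le200\sqrt{2p\log n/n}\,\|f\|^2\le\delta_D^2\|f\|^2.$$

The left-hand side is also at most $\|f\|^2$. As $\min(1,\delta_D^2)\le\delta_D$, (2.1) holds. $\square$

### 4.3. Non-orthogonal designs

Let now $\psi_1,\dots,\psi_p$ be arbitrary functions with $\|\psi_j\|\le1$, where $p>n$ is allowed. Take equal weights $\lambda=80\sqrt{\log(ep)/n}$, and minimize (1.3) over coefficient vectors. Define

$$\phi_D=\min\Big\{\Big\|\sum_j\alpha_j\psi_j\Big\|:\ |\alpha|_2=1,\ \alpha\text{ has at most }D\text{ non-zero entries}\Big\}.$$

Use only those $D$ with $\phi_D>0$, and replace $\Lambda_D$ by $\Lambda_D/\phi_D^2$ in the definition of $\delta_D$.

**Lemma 4.3.** *Theorem 3.1 remains true with $s_N^2=\lambda^2N/\phi_D^2$, if (3.1) is replaced by $\delta_D\le\epsilon/24$ and $r\le\lambda\sqrt{D/2}/80$.*

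**Proof.** Lemma 3.3 uses only $\|\psi_j\|\le1$. Lemma 3.4 uses only that at most $n$ values of $D$ occur, and that the coefficients of a $D$-sparse $f$ have Euclidean norm at most $\|f\|$. The latter holds for the system $\psi_j/\phi_D$. Thus Theorem 2.1 remains valid, and only (3.2) and (3.3) need attention.

The assumptions imply $N\le D/2$. Given $\Delta=\sum_j\beta_j\psi_j$, we use Maurey's sampling argument. Draw $D-N$ independent indices $j\notin\mathcal J$ with probabilities proportional to $|\beta_j|$, and average the functions $(\sum_{k\notin\mathcal J}|\beta_k|)\operatorname{sign}(\beta_j)\psi_j$. This approximates $\sum_{j\notin\mathcal J}\beta_j\psi_j$ with mean squared error at most $|\beta|_1^2/(D-N)$. Hence some $D$-sparse $f$ has the coefficients $\beta_j$ on $\mathcal J$ and satisfies $\|\Delta-f\|\le I(\Delta)/(80r)$. This is (3.3).

Moreover, $\phi_D|\beta_{\mathcal J}|_2\le\|f\|\le\|\Delta\|+I(\Delta)/(80r)$. Therefore

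$$I(\theta_*)-I(\theta_*+\Delta)\le2M+2\lambda|\beta_{\mathcal J}|_1-I(\Delta)\le2M+2s_N\|\Delta\|-I(\Delta)+I(\Delta)/40.$$

The extra term changes $\frac{19}{40}$ into $\frac12$ in (3.6), which still gives $R\le442r^2$. $\square$

Suppose the design is bounded and $\phi_D$ is bounded from below for $D$ a large multiple of $N$. Every $N$-sparse function is then estimated at rate $N\log p/n$ as soon as $N\log n\log p\lesssim n$, instead of $N^2\log p\lesssim n$.

## 5. Least absolute deviations and lower bounds

Let $\gamma(x)=|x|$. If $W_i$ has median zero and a continuous distribution function $F_i$, then $L_i(t)=2\int_0^t(F_i(w)-\frac12)\,dw$. So (1.1) holds with $\epsilon=\eta^2$ if the density is at least $\eta$ on $[-\eta,\eta]$. Condition (3.7) holds if the density is at most $1/\epsilon$.

Let $n=2^m$. The Walsh basis consists of the functions $z\mapsto(-1)^{a\cdot z}$ on $\mathbf F_2^m$. A *flat* is a coset of a linear subspace. The indicator of a flat with $n/N$ points has exactly $N$ non-zero coefficients, each of modulus $1/N$.

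We first show that the last term in (1.3) cannot be dropped.

**Lemma 5.1.** *Assume (1.1) and (1.2), with the Walsh basis. Let $\theta_0=A1_V$, where $A\in\mathbf R$ is arbitrary and $V$ is a flat with $n/N$ points, $N\ge4/\lambda_n$. With probability at least $0.99$, zero is the only minimizer of $\frac1n\sum_i\gamma(Y_i-\theta_i)+I(\theta)$.*

**Proof.** Take $\xi$ as in the proof of Theorem 2.1, and choose $u_i\in\partial\gamma(Y_i)$ with $u_i=\xi_i$ off $V$. For $\theta=\sum_j\alpha_j\psi_j$,

$$|Q_n((u-\xi)\theta)|\le\frac2N\sum_j|\alpha_j|\le I(\theta)/2.$$

By Hoeffding's lemma, the derivation of (3.8) applies with $\xi$ in place of $\omega$. As $\mathbf P(S\ge400)<0.01$, we have $|Q_n(u\theta)|<I(\theta)$ for all $\theta\ne0$, with the stated probability. By convexity, the criterion at $\theta$ exceeds its value at zero by at least $I(\theta)-Q_n(u\theta)>0$. $\square$

In particular, take $\sqrt n\le N<2\sqrt n$ and $A=N^{1-1/\rho}$. Then $\theta_0\in\Theta_\rho$, and the unmodified estimator has squared error of order $n^{-(2-\rho)/(2\rho)}$. For $1<\rho<2$, this exceeds the bound of Lemma 4.1 by a power of $n$.

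Finally, for fixed $\epsilon$, neither the range in Corollary 3.2 nor the range (4.1) can be enlarged in order. Subspaces of $\mathbf F_2^m$ were used as an obstruction to restricted isometry by BŁASIOK et al. (2019). The factor $\log n\log\log n$ also occurs in the selection theorem of Bourgain; see TALAGRAND (1998).

**Theorem 5.2.** *Let $m$ exceed a universal constant, and let $K>0$ be arbitrary. There is a symmetric error distribution, satisfying (1.1) and (3.7) with $\epsilon=1/6$, such that for i.i.d. errors with this distribution, every estimator $\tilde\theta$ satisfies*

$$\sup_{\theta_0}\mathbf P(\|\tilde\theta-\theta_0\|\ge K)\ge1/3.$$

*The supremum may be taken over either of the following classes:*

*(a) the $N$-sparse functions in the Walsh basis, for $N\ge2n/(m\log_2m)$;*

*(b) the 1-sparse functions in the first $p$ Haar functions, for $p\ge2n/m$ a power of two.*

**Proof.** Put $A=2K\sqrt n+3$ and $W=U+AX$. Here $U$ is uniform on $[-1,1]$, and $X$ is independent of $U$ with $\mathbf P(X=k)=\frac132^{-|k|}$, $k\in\mathbf Z$. The density of $W$ is at most $1/6$, with equality on $[-1,1]$. This gives (1.1) and (3.7).

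The likelihood ratio of $W+A$ with respect to $W$ equals $2$ with probability $1/3$, and $1/2$ otherwise. Its mean is $1$ and its second moment is $3/2$. The same holds for $W-A$.

We compare $\theta_0=0$ with a mixture of alternatives, each of norm at least $A/\sqrt n>2K$. Let $\chi^2$ be the chi-square divergence of the mixture from the law under $\theta_0=0$. The two error probabilities of the test $\{\|\tilde\theta\|\ge K\}$ sum to at least $1-\frac12\sqrt{\chi^2}$. So it suffices to show that $\chi^2\to0$ as $m\to\infty$, uniformly in $A$.

(a) Let $d=\lfloor\log_2(m\log_2m)\rfloor$, and take $\theta_0=A1_V$ with $V$ a uniformly chosen flat of dimension $d$. Its sparsity is $n/2^d<2n/(m\log_2m)$. With $V'$ an independent copy of $V$,

$$\chi^2=\mathbf E(3/2)^{|V\cap V'|}-1.$$

A non-empty intersection is a flat of some dimension $k\le d$. In that case $V'$ contains $k+1$ affinely independent points of $V$. There are at most $2^{d(k+1)}$ such ordered tuples. By symmetry, each lies in $V'$ with probability

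$$\frac{2^d}n\prod_{j=0}^{k-1}\frac{2^d-2^j}{n-2^j}\le\Big(\frac{2^d}n\Big)^{k+1}.$$

Furthermore, $2^k/(k+1)\le2^d/(d+1)\le m$ and $4^d\le m^4$. Thus

$$\chi^2\le\sum_{k=0}^d\Big(\frac{4^d}n\Big)^{k+1}\Big(\frac32\Big)^{2^k}\le\sum_{k\ge0}\big(m^4(3/4)^m\big)^{k+1}\to0.$$

(b) Take $\theta_0=A\operatorname{sign}(\psi_j)$, with $\psi_j$ chosen uniformly among the $p/2$ finest Haar functions. Their supports are disjoint and have $2n/p\le m$ points. Hence

$$\chi^2=\frac2p\big((3/2)^{2n/p}-1\big)\le m(3/4)^m\to0.\qquad\square$$
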